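\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\TV}{TV}
\newcommand{\E}{\mathbb E}
\newcommand{\cF}{\mathcal F}
\newcommand{\cG}{\mathcal G}
\newcommand{\cX}{\mathcal X}
\newcommand{\he}{\hat\eta}
\newcommand{\mse}{\mathsf{mse}}
\newcommand{\bias}{\mathsf{bias}}
\newcommand{\err}{\mathsf{err}}

\begin{document}
\title{Optimal Error Bounds for Particle Filters under Strong Mixing}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
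We study particle filters with $N$ particles for hidden Markov models whose transition densities vary by a factor of at most $R$. Under this strong mixing condition, the mean square error is known to be $O(1/N)$ uniformly in time. The hidden constant decides how many particles are needed. The classical argument gives a constant that is at least quadratic in $R$.

We show that the correct exponent is $3/2$. If each likelihood varies by a factor of at most $g$, the worst-case mean square error and the worst-case bias of the bootstrap filter are both of order $\min\{1,gR^{3/2}/N\}$. For the fully adapted filter, with no restriction on the likelihoods, both are of order $\min\{1,R^{3/2}/N\}$. An arbitrary approximate filter that commits a total variation error $\delta$ at each step has worst-case error of order $\min\{1,R^{3/2}\delta\}$. The proofs treat a mixing kernel as a locally differentially private channel and adapt an extremal argument of Ye and Barg.
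\end{abstract}

\section{Introduction}
Inference in a hidden Markov model requires the conditional law of the current state given the observations. This law is rarely available in closed form, and the standard remedy is a {\em particle filter} \cite{GSS93,PS99}, which represents it by $N$ random points. A new sampling error enters at every step. The method is useful on long data streams only if these errors do not accumulate.

The classical assumption that prevents accumulation is {\em strong mixing}: the transition density lies between two positive constants whose ratio is $R$. The error then has a bound that depends on $R$ but not on the time horizon. The ratio $R$ is large whenever the hidden state is persistent. In this paper we determine how the number of particles has to grow with $R$.

\subsection{Existing results}
Time-uniform bounds go back to Del Moral and Guionnet \cite{DG01}. Bounds at the Monte Carlo rate can be found in \cite[Ch.~7]{DM04}, \cite{LO04} and \cite[Ch.~9]{CMR05}, and bounds on the asymptotic variance in \cite{Chopin04}. Later work relaxed the mixing assumption \cite{Whiteley13,DMO14} or studied the forgetting of the particle system itself \cite{KLSV23}.

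The proofs under strong mixing rest on two estimates. If the likelihoods vary by a factor of at most $g$, later observations can increase the weight of a particle by a factor of at most $gR$. In addition, an error is forgotten after about $R$ steps. Combined as efficiently as we know how, these estimates give mean square error $O(gR^2/N)$; see Sect.~\ref{sec:compare}. We know of no published bound with a smaller power of $R$. For general approximate filters with total variation error $\delta$ per step, Le Gland and Oudjane \cite{LO04} obtained the bound $O(R^2\delta)$.

The sample size needed for a single importance sampling step is well understood \cite{APSS17,CD18}. To our knowledge, no matching upper and lower bounds in terms of $R$ were known for the accumulated error.

\subsection{Our contributions}
We prove that the worst-case mean square error of the bootstrap filter is $\Theta(\min\{1,gR^{3/2}/N\})$ for all $g,R\ge2$ and $N\ge 1$, and that the same holds for its bias. For the fully adapted filter the factor $g$ disappears. We also improve the bound of \cite{LO04} to $7R^{3/2}\delta$ and show that this order is optimal. The upper bounds hold on arbitrary state spaces and have explicit constants. The lower bounds use time-homogeneous chains with at most six states.

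The method comes from the work of Ye and Barg on private distribution estimation \cite{YB18}. On a finite state space, a transition kernel is strongly mixing with ratio $R=e^\epsilon$ exactly when it is $\epsilon$-locally differentially private. Ye and Barg obtained the right dependence on $e^\epsilon$ by estimating the variance of such a kernel jointly with its normalizing sum. The worst case is a two-valued kernel, an {\em extremal configuration} in the sense of \cite{KOV16}, which takes the larger value on a subset of intermediate size.

We apply this estimate to the transition kernel of the hidden chain conditioned on the data. It shows that large weights and slow forgetting cannot persist together, and that the critical subsets have measure about $R^{-1/2}$. The main new tool is a potential function that turns this trade-off into a bound along the random trajectory of the particle system. The telescoping decomposition of the error is classical \cite{DG01,DM04}.

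Sect.~\ref{sec:pre} defines the algorithms and the worst-case errors. Sect.~\ref{sec:upper} proves the upper bounds, and Sect.~\ref{sec:lower} proves the matching lower bounds. Two elementary calculations are placed in the appendices.

\section{Preliminaries and problem formulation}\label{sec:pre}
\textbf{Notation:} The state space $\cX$ is a measurable space, and all functions are measurable. We write $\mu(f)=\int f\,d\mu$. For a kernel $Q$ we write $Qf(x)=\int Q(x,dy)f(y)$ and $(\mu Q)(f)=\mu(Qf)$. Let $\osc f=\sup f-\inf f$ and $\|\mu-\nu\|_{\TV}=\sup_A|\mu(A)-\nu(A)|$. For probability measures, $|\mu(f)-\nu(f)|\le\|\mu-\nu\|_{\TV}\osc f$. The letters $c,C$ denote positive universal constants that may change from line to line.

\begin{definition}
A Markov kernel $M$ is {\em $R$-mixing} if $M(x,dy)=K(x,y)\lambda(dy)$ for a finite measure $\lambda$ and a function $K$ with $1\le K\le R$.
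\end{definition}

A hidden Markov model consists of a prior for $X_0$, a transition kernel $M$, and likelihoods $\ell_0,\ell_1,\dots$, where $\ell_t(x)$ is the likelihood of the $t$-th observation when $X_t=x$. The observations are fixed and arbitrary. Expectations are taken over the randomness of the algorithm. The following formulation covers both particle filters that we study.

\begin{definition}
A {\em $(g,R)$-model} consists of a probability measure $\eta_0$ and kernels
$$
Q_t(x,dy)=G_t(x)K_t(x,y)\lambda_t(dy),\qquad 1\le G_t\le g,\quad 1\le K_t\le R,\quad t\ge0,
$$
where each $\lambda_t$ is a finite nonzero measure. Its {\em flow} is $\eta_{t+1}=\Phi_t(\eta_t)$, where $\Phi_t(\mu)=\mu Q_t/\mu(Q_t1)$.
\end{definition}

An approximation of the flow is a sequence of probability measures $\he_t$. Put
$$
\mu_0=\eta_0,\qquad \mu_{t+1}=\Phi_t(\he_t).
$$
In the {\em particle approximation}, $\he_t$ is the empirical measure of $N$ points that are i.i.d.\ with law $\mu_t$ given the past. In a {\em $\delta$-approximation}, $\he_t$ is any probability measure with $\|\he_t-\mu_t\|_{\TV}\le\delta$.

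A hidden Markov model with an $R$-mixing kernel gives rise to two such models.
\begin{itemize}
\item[(B)] Let $Q_t(x,dy)=\ell_t(x)M(x,dy)$ and let $\eta_0$ be the prior. Then $\eta_t$ is the law of $X_t$ given the observations before time $t$. The particle approximation is the {\em bootstrap filter} with multinomial resampling \cite{GSS93}. This is a $(g,R)$-model if $\sup\ell_t\le g\inf\ell_t$ for all $t$.
\item[(A)] Let $Q_t(x,dy)=M(x,dy)\ell_{t+1}(y)$ and let $\eta_0$ be the posterior given the observation at time $0$. Then $\eta_t$ is the law of $X_t$ given the observations up to time $t$. The particle approximation is the {\em fully adapted filter} \cite{PS99}. The likelihood can be absorbed into $\lambda_t$, so this is a $(1,R)$-model whenever the posteriors are defined.
\end{itemize}

For the bootstrap filter define
$$
\mse_B(g,R,N)=\sup\E\big(\he_n(f)-\eta_n(f)\big)^2,\qquad
\bias_B(g,R,N)=\sup\big|\E\he_n(f)-\eta_n(f)\big|.
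$$
The suprema run over all $n$, all $f:\cX\to[0,1]$, and all hidden Markov models with an $R$-mixing kernel and $\sup\ell_t\le g\inf\ell_t$. Define $\mse_A(R,N)$ and $\bias_A(R,N)$ in the same way for the fully adapted filter, with no restriction on the likelihoods. Finally, let $\err(R,\delta)$ be the supremum of $\|\he_n-\eta_n\|_{\TV}$ over all $n$ and all $\delta$-approximations of models of type (A). Our problem is to find the order of these five quantities.

\section{New upper bounds}\label{sec:upper}
Throughout the paper, $\Lambda=gR^{3/2}$.

\begin{theorem}\label{thm:upper}
In every $(g,R)$-model, for all $n\ge0$, $N\ge1$ and $f:\cX\to[0,1]$, the particle approximation satisfies
$$
\E\big(\he_n(f)-\eta_n(f)\big)^2\le\frac{41\Lambda}{N},\qquad
\big|\E\he_n(f)-\eta_n(f)\big|\le\frac{11\Lambda}{N}.
$$
Every $\delta$-approximation satisfies $\|\he_n-\eta_n\|_{\TV}\le7\Lambda\delta$.
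\end{theorem}

\subsection{Decomposition of the error}
Fix $n$ and $f$. Starting from $H_n=1$ and $\varphi_n=f$, define for $t<n$
$$
H_t=Q_tH_{t+1},\qquad P_t(x,dy)=\frac{Q_t(x,dy)H_{t+1}(y)}{H_t(x)},\qquad \varphi_t=P_t\varphi_{t+1}.
$$
Let $\beta_t$ be the probability measure proportional to $H_{t+1}\lambda_t$, and let $k_t(x)=\int K_t(x,y)\beta_t(dy)\in[1,R]$. Then
\begin{equation}\label{eq:P}
P_t(x,dy)=\frac{K_t(x,y)}{k_t(x)}\,\beta_t(dy),\qquad H_t=\lambda_t(H_{t+1})\,G_tk_t .
\end{equation}
In particular, $H_t$ is bounded away from $0$ and $\infty$, and $P_t$ is a Markov kernel. The numbers $\omega_t=\osc\varphi_t$ therefore satisfy $\omega_0\le\dots\le\omega_n\le1$.

For a probability measure $\mu$ put
$$
\mu^{[t]}=\frac{H_t\,\mu}{\mu(H_t)},\qquad F_t(\mu)=\mu^{[t]}(\varphi_t),\qquad
V_t(\mu)=\Var_{\mu^{[t]}}(\varphi_t),\qquad \kappa_t(\mu)=\frac{\sup H_t}{\mu(H_t)} .
$$
The definitions give
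\begin{equation}\label{eq:flow}
\mu^{[t]}P_t=\Phi_t(\mu)^{[t+1]},
\end{equation}
so $F_t(\mu)=F_{t+1}(\Phi_t(\mu))$. Hence $F_0(\mu_0)=\eta_n(f)$ and $F_t(\he_t)=F_{t+1}(\mu_{t+1})$, and
\begin{equation}\label{eq:tel}
\he_n(f)-\eta_n(f)=\sum_{t=0}^n\Delta_t,\qquad \Delta_t=F_t(\he_t)-F_t(\mu_t).
\end{equation}

Each $\Delta_t$ is the error of a self-normalized importance sampling estimate. The next lemma collects the facts that we need about such errors. Bounds like \eqref{eq:is} are standard \cite{APSS17}. A proof is included in Appendix~\ref{ap:local}.

\begin{lemma}\label{lem:local}
Let $\mu,\he$ be probability measures, let $H$ be positive and bounded, and let $\osc\psi\le\omega$. Put $w=H/\mu(H)$, $\kappa=\sup w$, $\bar\psi=\psi-\mu(w\psi)$ and $\Delta=\he(w\bar\psi)/\he(w)$. Then $|\Delta|\le\omega$ and
\begin{equation}\label{eq:tv}
|\Delta|\le\omega\,\frac{\sup H}{\he(H)}\,\|\he-\mu\|_{\TV}.
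\end{equation}
If $\he$ is the empirical measure of $N$ independent samples from $\mu$, then
\begin{equation}\label{eq:is}
|\E\Delta|\le\frac{3\kappa\omega}{2N},\qquad \E\Delta^2\le\frac{9\kappa\omega^2}{4N}.
\end{equation}
If in addition $N\ge\kappa$, then
\begin{equation}\label{eq:sd}
\sqrt{\Var\Delta}\ge\sqrt{\frac{\mu(w^2\bar\psi^2)}{N}}-\frac{4\kappa\omega}{N}.
\end{equation}
\end{lemma}

The effect of step $t$ is thus controlled by the {\em sensitivity}
$$
a_t(\mu)=\omega_t\,\kappa_t(\mu).
$$
We will show that the sensitivities add up to $O(\Lambda)$.

\subsection{The trade-off between weights and forgetting}
An extremal configuration shows where the square root comes from.

\begin{example}
Drop the time index in \eqref{eq:P}. Let $A$ be a set with $\beta(A)=p\in[1/R,1/2]$, and apply $P$ to its indicator. The largest possible value of $P(x,A)$ is attained by the row $K(x,\cdot)=1+(R-1)\mathbf 1_A$, and equals $Rp/(1+(R-1)p)$. So the oscillation drops by at least a constant times $1/(Rp)$. A row $K(x,\cdot)\equiv1$ has the smallest possible weight $k(x)$, and under it the indicator has variance $p(1-p)$. The sum of these two effects is smallest when $p$ is of order $R^{-1/2}$.
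\end{example}

The following lemma is the general form of this calculation. As in \cite{YB18}, it is essential not to replace the normalizer $k(x)$ by its extreme values.

\begin{lemma}\label{lem:ext}
Let $\beta$ be a probability measure, let $1\le K\le R$, and put $k(x)=\int K(x,y)\beta(dy)$ and $P(x,dy)=K(x,y)\beta(dy)/k(x)$. Let $\psi$ be a bounded function with mean $m$ and variance $\sigma^2$ under $\beta$, and put $d=P\psi-m$. Then
\begin{gather}
k(x)d(x)^2\le R\sigma^2,\qquad \Var_{P(x,\cdot)}(\psi)\ge\frac{\sigma^2+d(x)^2}{k(x)}\qquad\text{for all }x,\label{eq:point}\\
4R\sigma^2\,(\osc\psi-\osc P\psi)\ge(\osc P\psi)^3 .\label{eq:osc}
\end{gather}
\end{lemma}
\begin{IEEEproof}
Fix $x$ and omit it from the notation. Integrating the inequality $(R-K)(K-1)\ge0$ gives the Bhatia--Davis bound \cite{BD00}
$$
\Var_\beta(K)\le(R-k)(k-1),
$$
with equality exactly for the extremal configurations $K\in\{1,R\}$. The right-hand side is at most $Rk$. Since $kd$ is the covariance of $K$ and $\psi$ under $\beta$, we get $k^2d^2\le Rk\sigma^2$. This is the first inequality in \eqref{eq:point}. The second follows from $P(x,\cdot)\ge\beta/k$ and $\int(\psi-m-d)^2d\beta=\sigma^2+d^2$.

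Let $u=\sup\psi-m\ge0$. We have
$$
kd=\int(K-1)(\psi-m)\,d\beta\le(k-1)u,
$$
so $u-d\ge u/k\ge0$. If $d>0$, this gives $u-d\ge d/k$, and then $R\sigma^2(u-d)\ge d^3$ by \eqref{eq:point}. Thus $R\sigma^2(u-d)\ge d_+^3$ for every $x$, where $d_+=\max\{d,0\}$. Letting $d(x)$ approach its supremum, we obtain
$$
R\sigma^2(\sup\psi-\sup P\psi)\ge(\sup P\psi-m)_+^3 .
$$
The same argument for $-\psi$ gives $R\sigma^2(\inf P\psi-\inf\psi)\ge(m-\inf P\psi)_+^3$. The two positive parts add up to at least $\osc P\psi$. Adding the two inequalities and using $y^3+z^3\ge(y+z)^3/4$ for $y,z\ge0$ proves \eqref{eq:osc}.
\end{IEEEproof}

Define the potential
$$
U_t(\mu)=\frac{V_t(\mu)}{\omega_t}+\frac94\,\omega_t,
$$
with $U_t=0$ if $\omega_t=0$. Since $V_t\le\omega_t^2/4$, we have $0\le U_t\le5/2$.

\begin{proposition}\label{prop:pot}
For every probability measure $\mu$ and every $0\le t\le n$,
$$
U_{t+1}(\Phi_t(\mu))\ge U_t(\mu)+\frac{a_t(\mu)}{\Lambda},
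$$
where for $t=n$ the left-hand side is defined to be $7/2$.
\end{proposition}
\begin{IEEEproof}
The case $t=n$ holds because $a_n\le1\le\Lambda$, and the case $\omega_t=0$ is immediate. Otherwise write $\omega=\omega_t$, $\omega'=\omega_{t+1}$, $V=V_t(\mu)$, $V'=V_{t+1}(\Phi_t(\mu))$, and $\sigma^2=\Var_{\beta_t}(\varphi_{t+1})$. Note that $\sigma>0$ by \eqref{eq:osc}. Put
$$
s=\mu^{[t]}(1/k_t)=\frac{\mu(G_t)}{\mu(G_tk_t)}\le1 .
$$
By \eqref{eq:P} and $\mu(G_t)\ge1$,
\begin{equation}\label{eq:kappa}
\kappa_t(\mu)\le\frac{gR}{\mu(G_tk_t)}\le gRs .
\end{equation}
By \eqref{eq:flow}, the law of total variance, and \eqref{eq:point},
\begin{equation}\label{eq:gain}
V'-V=\int\Var_{P_t(x,\cdot)}(\varphi_{t+1})\,\mu^{[t]}(dx)\ge s\sigma^2 .
\end{equation}
Since $V\le\omega\omega'/4$, it follows that
$$
U_{t+1}(\Phi_t(\mu))-U_t(\mu)=\frac{V'-V}{\omega'}+\Big(\frac94-\frac{V}{\omega\omega'}\Big)(\omega'-\omega)
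\ge\frac{s\sigma^2}{\omega'}+2(\omega'-\omega).
$$
If $\omega'>2\omega$, the right-hand side exceeds $2\omega\ge\omega\sqrt{s/R}$. If $\omega'\le2\omega$, then by \eqref{eq:osc} it is at least
$$
\frac{s\sigma^2}{2\omega}+\frac{\omega^3}{2R\sigma^2}\ge\omega\sqrt{\frac sR}.
$$
Finally, \eqref{eq:kappa} and $s\le\sqrt s$ give $a_t(\mu)\le gR\sqrt s\,\omega=\Lambda\,\omega\sqrt{s/R}$.
\end{IEEEproof}

\subsection{Proof of Theorem \ref{thm:upper}}
The exact update raises the potential, while the approximation step may lower it. We show that the loss is at most half of the gain. We use the identity
\begin{equation}\label{eq:V}
V_t(\he_t)=\he_t^{[t]}\big((\varphi_t-F_t(\mu_t))^2\big)-\Delta_t^2 .
\end{equation}
The function $(\varphi_t-F_t(\mu_t))^2$ has oscillation at most $\omega_t^2$, and its mean under $\mu_t^{[t]}$ is $V_t(\mu_t)$.

\subsubsection{Particle approximation}
Both claims are trivial if $N<8\Lambda$, so assume $N\ge8\Lambda$. Let $\cF_t$ be generated by the particles drawn before time $t$, and let $\E_t=\E[\,\cdot\mid\cF_t]$. The variable $A_t=a_t(\mu_t)$ is $\cF_t$-measurable.

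Applying \eqref{eq:is} to the two terms of \eqref{eq:V} gives $\E_tV_t(\he_t)\ge V_t(\mu_t)-4\omega_tA_t/N$. Hence
$$
\E_tU_t(\he_t)\ge U_t(\mu_t)-4A_t/N .
$$
Since $\E_t\he_t(H_t)=\mu_t(H_t)$, Jensen's inequality gives $\E_ta_t(\he_t)\ge A_t$. Proposition~\ref{prop:pot} with $\mu=\he_t$ now yields
$$
\E_tU_{t+1}(\mu_{t+1})\ge U_t(\mu_t)+\Big(\frac1\Lambda-\frac4N\Big)A_t\ge U_t(\mu_t)+\frac{A_t}{2\Lambda}.
$$
Summing from $t=p$ to $n$, we find $\E_p\sum_{t\ge p}A_t\le7\Lambda$ for every $p$. Consequently,
\begin{equation}\label{eq:sum}
\E\sum_tA_t\le7\Lambda,\qquad
\E\Big(\sum_tA_t\Big)^2\le2\,\E\sum_pA_p\,\E_p\sum_{t\ge p}A_t\le98\Lambda^2 .
\end{equation}

Write the error \eqref{eq:tel} as $S+D$, where $S=\sum_t(\Delta_t-\E_t\Delta_t)$ and $D=\sum_t\E_t\Delta_t$. The terms of $S$ are martingale differences, and $|D|\le\frac3{2N}\sum_tA_t$ by \eqref{eq:is}. Using \eqref{eq:is}, \eqref{eq:sum} and $\omega_t\le1$, we obtain
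\begin{equation}\label{eq:SD}
\E S^2=\sum_t\E\Var(\Delta_t\mid\cF_t)\le\frac{16\Lambda}{N},\qquad
\|D\|_2\le\frac{15\Lambda}{N},\qquad \E|D|\le\frac{11\Lambda}{N}.
\end{equation}
The last inequality bounds the bias. If $N\ge41\Lambda$, the first two give
$$
\E(S+D)^2\le\Big(4+\frac{15}{\sqrt{41}}\Big)^2\frac\Lambda N\le\frac{41\Lambda}N .
$$
If $N<41\Lambda$, the bound on the mean square error is trivial.

\subsubsection{$\delta$-approximation}
We may assume $\delta\le1/(4\Lambda)$, since otherwise $7\Lambda\delta>1$. By \eqref{eq:tv}, $|\Delta_t|\le\delta a_t(\he_t)$. Applying \eqref{eq:tv} to the first term of \eqref{eq:V}, and using $\Delta_t^2\le\omega_t|\Delta_t|$, we get $U_t(\he_t)\ge U_t(\mu_t)-2\delta a_t(\he_t)$. Proposition~\ref{prop:pot} then gives
$$
U_{t+1}(\mu_{t+1})\ge U_t(\mu_t)+\frac{a_t(\he_t)}{2\Lambda}.
$$
Thus $\sum_ta_t(\he_t)\le7\Lambda$, and \eqref{eq:tel} gives $|\he_n(f)-\eta_n(f)|\le7\Lambda\delta$. Taking the supremum over $f$ finishes the proof. \hfill\IEEEQED

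\begin{remark}
The bootstrap filter incorporates the latest observation through the weighted estimate $\he_n(\ell_nf)/\he_n(\ell_n)$. The same bounds hold for this estimate of $\eta_n(\ell_nf)/\eta_n(\ell_n)$. Start the backward recursion with $H_n=\ell_n$. The only change in the proof is that $a_n\le g\le\Lambda$ in Proposition~\ref{prop:pot}.
\end{remark}

\subsection{Comparison with the classical argument}\label{sec:compare}
The classical argument bounds the two factors of $a_t$ separately. From \eqref{eq:P} one has $\kappa_t\le gR$. One also has $P_t(x,\cdot)\ge\beta_t/R$, so $\omega_t\le(1-1/R)^{n-t}$. This gives $\sum_ta_t\le gR^2$, and with Lemma~\ref{lem:local} it leads to the middle column below. All entries are to be truncated at $1$. The optimality of the last column is proved in Sect.~\ref{sec:lower}.
\begin{center}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{|l|c|c|}
\hline
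 & separate estimates & this paper\\ \hline
bootstrap filter, mean square error and bias & $O(gR^2/N)$ & $\Theta(gR^{3/2}/N)$\\ \hline
fully adapted filter, mean square error and bias & $O(R^2/N)$ & $\Theta(R^{3/2}/N)$\\ \hline
$\delta$-approximation, total variation error & $O(R^2\delta)$ & $\Theta(R^{3/2}\delta)$\\ \hline
\end{tabular}
\end{center}

Lemma~\ref{lem:ext} also compares a particle filter with independent sampling from $\eta_n$. By the central limit theorem for particle filters (\cite[Ch.~9]{DM04}, \cite{Chopin04}), for fixed $n$ the variable $\sqrt N(\he_n(f)-\eta_n(f))$ converges in law to a centered Gaussian with variance
$$
v_n(f)=\sum_{t=0}^n\frac{\eta_t\big(H_t^2(\varphi_t-\eta_n(f))^2\big)}{\eta_t(H_t)^2}.
$$

\begin{proposition}
In every $(g,R)$-model, $v_n(f)\le(1+\Lambda/2)\Var_{\eta_n}(f)$.
\end{proposition}
\begin{IEEEproof}
The term $t=n$ equals $\Var_{\eta_n}(f)$. For $t<n$, use the notation from the proof of Proposition~\ref{prop:pot} with $\mu=\eta_t$. Put $d=\varphi_t-\beta_t(\varphi_{t+1})$ and $J=\mu^{[t]}(d^2/k_t)$. Keeping both terms of \eqref{eq:point} in \eqref{eq:gain} gives $V'-V\ge s\sigma^2+J$. By the Cauchy--Schwarz inequality and \eqref{eq:point},
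$$
V\le\mu^{[t]}(d^2)\le\sqrt{\mu^{[t]}(k_td^2)\,J}\le\sqrt{R\sigma^2J}\le\frac12\sqrt{\frac Rs}\,(V'-V).
$$
The $t$-th term of $v_n(f)$ is at most $\kappa_t(\eta_t)V$, which by \eqref{eq:kappa} is at most $\frac\Lambda2(V'-V)$. These increments telescope to at most $V_n(\eta_n)=\Var_{\eta_n}(f)$.
\end{IEEEproof}

\section{Lower bound}\label{sec:lower}
This section shows that Theorem~\ref{thm:upper} is optimal up to constants. We first construct a model with about $\sqrt R$ times at which the sensitivity is of order $gR$. We then show that the errors made at these times add up. The upper bound is used here to keep the approximation close to the exact flow.

\begin{theorem}\label{thm:lower}
There is a universal constant $c>0$ such that for all $g,R\ge2$, $N\ge1$ and $0<\delta\le1$,
\begin{align*}
\mse_B(g,R,N),\ \bias_B(g,R,N)&\ge c\min\{1,gR^{3/2}/N\},\\
\mse_A(R,N),\ \bias_A(R,N)&\ge c\min\{1,R^{3/2}/N\},\\
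\err(R,\delta)&\ge c\min\{1,R^{3/2}\delta\}.
\end{align*}
\end{theorem}

\subsection{A model built from extremal configurations}\label{sec:model}
Assume for now that $R\ge R_0:=14000$. Put $\tau=1/(R-1)$ and $q=5/4$. Let $L$ be the largest integer with $\tau q^{2L}\le1/12$, and put $r=q^L$ and $T=\lfloor1/(400\tau r)\rfloor$. Then
\begin{equation}\label{eq:par}
\frac1{19}\le\tau r^2\le\frac1{12},\qquad \tau r\le\sqrt{\frac\tau{12}}\le\frac1{400},\qquad T\ge c\sqrt R .
\end{equation}

The state space is $\{-1,0,1\}$ and the prior is $(\frac14,\frac12,\frac14)$. The transition kernel is ternary randomized response,
$$
M(x,y)=\frac{\tau+\mathbf 1\{x=y\}}{1+3\tau},
$$
which is $R$-mixing. Let $n=4LT$ and $f(x)=\mathbf 1\{x=0\}$. Let $j_0,\dots,j_n$ be the integer sequence with steps $\pm1$ that runs $T$ times through the cycle $0\to-L\to L\to0$. We call the $T$ times with $j_t=L$ the {\em peaks}. Define
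$$
z_t(x)=q^{j_tx},\qquad \ell_t=\frac{z_t}{Mz_{t+1}}\quad(t<n),\qquad \ell_n=1 .
$$
Since $3\tau r^2\le1/4$, for all $t$ and $x$ we have
\begin{equation}\label{eq:Mz}
z_t(x)\le(1+3\tau)Mz_t(x)=z_t(x)+\tau\sum_yz_t(y)\le\tfrac54z_t(x).
\end{equation}
Also $z_t/z_{t+1}\in[1/q,q]$. Hence $\sup\ell_t/\inf\ell_t\le\frac54q^2<2$.

Backward induction from $z_n=1$ shows that $H_t=z_t$ in case (B) and $H_t=z_t/\ell_t$ in case (A). In both cases
\begin{equation}\label{eq:post}
P_t(x,y)=\frac{M(x,y)z_{t+1}(y)}{Mz_{t+1}(x)},
\end{equation}
and $\eta_0^{[0]}$ is the prior, because $z_0=1$. The next lemma is proved in Appendix~\ref{ap:post}.

\begin{lemma}\label{lem:post}
For all $t$ we have $\varphi_t(0)\ge0.9$, $\varphi_t(\pm1)\le0.1$ and $\eta_t^{[t]}(0)\ge0.45$. At every peak, $\eta_t^{[t]}(-1)\ge1/80$.
\end{lemma}

In case (A) we use this model as it stands, and set $g=1$. In case (B) we obtain the factor $g$ by attaching a bit $b$ to the state. Put $\gamma=g/2\ge1$. At every time, including time $0$, the bit is drawn afresh, independently of everything else, and equals $1$ with probability $1/(\gamma+1)$. For $t<n$ the likelihood is multiplied by $\gamma^b$. The enlarged kernel is $R$-mixing, and the likelihoods vary by a factor of at most $g$.

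The probability $1/(\gamma+1)$ is the optimal relative subset size from \cite{YB18,Wang16}. It gives
\begin{equation}\label{eq:bit}
\frac{\E\gamma^{2b}}{(\E\gamma^b)^2}=\frac{(\gamma+1)^2}{4\gamma}\ge\frac g8 .
\end{equation}
For $t<n$, the function $H_t$ is multiplied by a constant times $\gamma^b$. The function $\varphi_t$ and the action of $P_t$ on $x$ are unchanged, and $b$ is independent of $x$ under $\mu_t$. We continue to write $\mu_t(x)$ and $\mu_t^{[t]}(x)$ for the marginals of $x$. We write $H_t^\circ(x)$ for the function $H_t$ of the three-state model.

\subsection{Derivation of the lower bound: Proof of Theorem \ref{thm:lower}}
Consider the model above. For a peak $t$ define the event
$$
\cG_t=\big\{\mu_t^{[t]}(-1)\ge\tfrac1{100},\ \ \mu_t^{[t]}(0)\ge\tfrac25\big\},
$$
and put $\zeta_t=H_t^\circ(1)/\mu_t(H_t^\circ)$. On $\cG_t$ we have $\mu_t(H_t^\circ)\le100H_t^\circ(-1)$ and $F_t(\mu_t)\ge0.36$. At a peak, $H_t^\circ(1)/H_t^\circ(-1)\ge r^2/2$ in both cases. By \eqref{eq:par} and Lemma~\ref{lem:post},
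\begin{equation}\label{eq:good}
\zeta_t\ge\frac{r^2}{200}\ge cR,\qquad F_t(\mu_t)-\varphi_t(1)\ge\frac14\qquad\text{on }\cG_t .
\end{equation}

To control $\cG_t$, stop the model at time $t$ and replace $\lambda_{t-1}$ by $H_t\lambda_{t-1}$. The result is again a $(g,R)$-model, which we call the {\em stopped model}. Nothing changes before time $t$, while $\eta_t$ and $\mu_t$ become $\eta_t^{[t]}$ and $\mu_t^{[t]}$.

\subsubsection{Mean square error}
First let $R\ge R_0$ and $N\ge C_1\Lambda$, where $C_1$ is a large universal constant. Theorem~\ref{thm:upper} for the stopped model and Jensen's inequality give
$$
\E\big(\mu_t^{[t]}(x)-\eta_t^{[t]}(x)\big)^2\le41\Lambda/N\qquad\text{for each }x .
$$
By Lemma~\ref{lem:post} and Chebyshev's inequality, $\cG_t$ has probability at least $1/2$ when $C_1$ is large enough.

Every entry of $M$ is at least $1/(R+2)$, and $\ell_t$ varies by a factor less than $2$ on the three states. So $\mu_t(1)\ge1/(2R+4)$ in both cases. Let $w=H_t/\mu_t(H_t)$. Keeping only the contribution of $x=1$ and using \eqref{eq:bit} and \eqref{eq:good}, we find that on $\cG_t$
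$$
\mu_t\big(w^2(\varphi_t-F_t(\mu_t))^2\big)\ge\frac g8\cdot\frac{\zeta_t^2}{2R+4}\cdot\frac1{16}\ge cgR .
$$
Since $\kappa_t\le gR$, inequality \eqref{eq:sd} gives $\Var(\Delta_t\mid\cF_t)\ge cgR/N$ on $\cG_t$ for large $C_1$. Summing over the $T$ peaks in the identity in \eqref{eq:SD}, we obtain $\E S^2\ge c\Lambda/N$. Therefore
$$
\|\he_n(f)-\eta_n(f)\|_2\ge\|S\|_2-\|D\|_2\ge\sqrt{c\Lambda/N}-15\Lambda/N .
$$
For large $C_1$, the mean square error is thus at least $c\Lambda/N$.

Next let $2\le R<R_0$ and $N\ge C_1\Lambda$, so that $\Lambda$ is of order $g$. Take $\cX=\{0,1\}$, $f(x)=x$, and the $2$-mixing kernel that keeps the state with probability $2/3$. With $n=0$ and $\eta_0$ uniform, the mean square error is $1/(4N)$. This settles case (A). In case (B) take $n=1$, $\eta_0(1)=1/(g+1)$ and $\ell_0(x)=g^x$. Then $\varphi_0=(\frac13,\frac23)$, $F_0(\eta_0)=\frac12$ and $\kappa_0\le g$. The quantity $\mu(w^2\bar\psi^2)$ in \eqref{eq:sd} equals $(g+1)^2/(144g)$. By Jensen's inequality, the mean square error is at least $\E\Delta_0^2\ge cg/N$.

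Finally let $N<C_1\Lambda$. The worst-case errors are nondecreasing in $g$ and $R$. If $N\ge2^{5/2}C_1$, we decrease $R$, and in case (B) also $g$, keeping them at least $2$, until $N=C_1\Lambda$. The cases already treated then give a constant lower bound. If $N<2^{5/2}C_1$, the example with error $1/(4N)$ does so.

\subsubsection{Bias}
In each example above, $f$ is an indicator and $Mf=\alpha+\alpha'f$ with $\alpha\ge0$, $\alpha'\ge1/3$ and $\alpha+\alpha'\le1$. Extend the example by one step, using the likelihood $1+f$ as $\ell_n$ in case (B) and as $\ell_{n+1}$ in case (A). This does not change $Y=\he_n(f)$ or $\theta=\eta_n(f)$. We have $\E\he_{n+1}(f)=\E h(Y)$ and $\eta_{n+1}(f)=h(\theta)$, where
$$
h(y)=\alpha+\alpha'\frac{2y}{1+y}\quad\text{in case (B)},\qquad
h(y)=\frac{2(\alpha+\alpha'y)}{1+\alpha+\alpha'y}\quad\text{in case (A)}.
$$
In both cases $0\le h'\le2$ and $h''\le-1/18$ on $[0,1]$. By Taylor's formula,
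$$
\frac1{36}\E(Y-\theta)^2\le2\,|\E Y-\theta|+|\E h(Y)-h(\theta)| .
$$
The right-hand side is at most three times the worst-case bias. So the lower bounds on the mean square error carry over to the bias.

\subsubsection{$\delta$-approximation}
Taking $n=0$ shows that $\err(R,\delta)\ge\delta$, which suffices for $R<R_0$. Let $R\ge R_0$. By monotonicity in $\delta$, we may assume $7\Lambda\delta\le1/400$, where $\Lambda=R^{3/2}$.

Use the three-state model in case (A). At the peaks put $\he_t=(1-\delta)\mu_t+\delta e_1$, where $e_1$ is the point mass at $1$. At all other times put $\he_t=\mu_t$, so that $\Delta_t=0$. Theorem~\ref{thm:upper} for the stopped model and Lemma~\ref{lem:post} show that $\cG_t$ holds at every peak. Since $\delta\zeta_t\le\delta R\le1$, \eqref{eq:good} gives
$$
-\Delta_t=\frac{\delta\zeta_t\,(F_t(\mu_t)-\varphi_t(1))}{1-\delta+\delta\zeta_t}\ge cR\delta
$$
at every peak. By \eqref{eq:tel}, $\eta_n(f)-\he_n(f)\ge cTR\delta\ge cR^{3/2}\delta$. \hfill\IEEEQED

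\subsection{Order of the worst-case errors}
All five worst-case errors are at most $1$. Theorems~\ref{thm:upper} and~\ref{thm:lower} therefore solve the problem of Sect.~\ref{sec:pre}.

\begin{theorem}
Uniformly over $g,R\ge2$, $N\ge1$ and $0<\delta\le1$,
\begin{gather*}
\mse_B,\ \bias_B=\Theta\Big(\min\Big\{1,\frac{gR^{3/2}}N\Big\}\Big),\qquad
\mse_A,\ \bias_A=\Theta\Big(\min\Big\{1,\frac{R^{3/2}}N\Big\}\Big),\\
\err=\Theta\big(\min\{1,R^{3/2}\delta\}\big).
\end{gather*}
\end{theorem}

\begin{remark}
The lower bound for the fully adapted filter uses likelihoods that vary by a factor of at most $2$. In the model of Sect.~\ref{sec:model} the resampling weights are then within a factor of $2$ of each other at every step. Well-balanced weights therefore do not rule out the largest possible error.
\end{remark}

\begin{remark}
Like the classical bounds under strong mixing, our results concern the worst observation sequence. We do not determine the error averaged over observations drawn from the model. The lower bounds in terms of $N$ apply to the two particle filters defined here, with multinomial resampling at every step.
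\end{remark}

\appendices
\section{Proof of Lemma \ref{lem:local}}\label{ap:local}
We have $\inf\bar\psi\le0\le\sup\bar\psi$. Hence $|\bar\psi|\le\omega$, $|\Delta|\le\omega$, and $\osc(H\bar\psi)\le\omega\sup H$. Since $\mu(H\bar\psi)=0$, we can write $\Delta=(\he-\mu)(H\bar\psi)/\he(H)$, which gives \eqref{eq:tv}.

Now let $\he$ be the empirical measure. Put $W=\he(w\bar\psi)$ and $Z=1-\he(w)$, so that
$$
\Delta=W+\Delta Z .
$$
Both $W$ and $Z$ are averages of $N$ independent centered variables. We have $\mu(w^2)\le\kappa$ and $\mu(w^2\bar\psi^2)\le\kappa\,\mu(w\bar\psi^2)\le\kappa\omega^2/4$. Thus $\|Z\|_2\le\sqrt{\kappa/N}$ and $\|W\|_2\le\frac\omega2\sqrt{\kappa/N}$. It follows that
$$
\|\Delta\|_2\le\|W\|_2+\omega\|Z\|_2\le\frac{3\omega}2\sqrt{\frac\kappa N},\qquad
|\E\Delta|=|\E\Delta Z|\le\|\Delta\|_2\|Z\|_2\le\frac{3\kappa\omega}{2N}.
$$
This proves \eqref{eq:is}.

For \eqref{eq:sd} we may assume $\omega>0$. The summands of $Z$ and of $W/\omega$ are bounded in absolute value by $\kappa$ and have variance at most $\kappa$. If $N\ge\kappa$, the fourth moments of these two averages are at most $3\kappa^2/N^2+\kappa^3/N^3\le4\kappa^2/N^2$. Hence $\|Z\|_4\le\sqrt{2\kappa/N}$ and $\|\Delta\|_4\le\|W\|_4+\omega\|Z\|_4\le2\omega\sqrt{2\kappa/N}$. Therefore $\|\Delta-W\|_2\le\|\Delta\|_4\|Z\|_4\le4\kappa\omega/N$. Since $\Var W=\mu(w^2\bar\psi^2)/N$, the triangle inequality for standard deviations gives \eqref{eq:sd}.

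\section{Proof of Lemma \ref{lem:post}}\label{ap:post}
Let $(X_t)$ be the Markov chain with initial law $(\frac14,\frac12,\frac14)$ and kernels \eqref{eq:post}. By \eqref{eq:flow}, $X_t$ has law $\eta_t^{[t]}$, and $\varphi_t(x)=\Pr(X_n=0\mid X_t=x)$. By \eqref{eq:Mz}, for $y\ne x$,
\begin{equation}\label{eq:jump}
\tfrac45\,\tau q^{j_{t+1}(y-x)}\le P_t(x,y)\le\tau q^{j_{t+1}(y-x)},\qquad P_t(x,x)\ge\tfrac45 .
\end{equation}

Call a move between the sets $\{0\}$ and $\{-1,1\}$ a crossing. From any state, the step into time $t$ is a crossing with probability at most $2\tau q^{|j_t|}$. Each value of $|j_t|$ occurs at most four times per cycle, and $\sum_{i\le L}q^i=5r$. So from any state at any time, the probability of a later crossing is at most $40\tau rT\le0.1$. This proves the bounds on $\varphi_t$. It also shows that each of the events $X_t=0$ and $X_t\ne0$ has probability at least $0.45$.

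Let $t$ be a peak and put $t'=t-2L$, so that $j_{t'}=-L$ and $t'\ge1$. By \eqref{eq:jump} and \eqref{eq:par},
$$
P_{t'-1}(1,-1)\ge\tfrac45\tau r^2\ge\tfrac1{24},\qquad P_{t'-1}(-1,-1)\ge\tfrac45 .
$$
Hence $\Pr(X_{t'}=-1)\ge0.45/24$. Between $t'$ and $t$ the sequence $j$ increases from $-L$ to $L$. Given $X_{t'}=-1$, the probability of leaving $-1$ by time $t$ is at most
$$
\tau\sum_{j\le L}(q^j+q^{2j})=5\tau r+\tfrac{25}9\tau r^2\le\tfrac1{80}+\tfrac{25}{108}<\tfrac14 .
$$
Therefore $\Pr(X_t=-1)\ge\frac34\cdot\frac{0.45}{24}>\frac1{80}$.

\end{document}
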